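# What Makes a Demonstration Reduce the Test Loss: A Proof by One Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context demonstrations can help or harm the reasoning of large language models (LLMs). Liu et al. (2024) showed, in a linearized model of attention, that a demonstration lowers the test loss when it is similar enough to the test problem and the model is stable enough on it. Their proof differentiates the retrained parameters and then estimates a bilinear form in the inverse Hessian. In this paper, we give an elementary proof that needs neither step: we compare the retrained parameters with a single gradient step. The argument is self-contained and covers both the one-shot and the few-shot theorem. It controls the actual test loss rather than its linear approximation, and it replaces the condition number in the hypothesis by its square root. We also show that the small-weight premise of the original proof cannot be dropped.

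## 1 Introduction

In-context learning (ICL) lets an LLM use solved examples in its prompt, but a poorly chosen example can make its answer worse. Liu et al. (2024, 2025) gave a sufficient condition for an example to help. It involves two quantities, which they call *LLM-oriented semantic similarity* and *inference stability*, and it underlies their demonstration selection method LMS3.

Their analysis treats a demonstration as an extra training sample of small weight $\epsilon$. It imports the influence-function formula for the derivative of the test loss in $\epsilon$, passes to a first-order approximation, splits the derivative into two inverse-Hessian terms, and bounds each one spectrally. Yet the conclusion concerns only a sign. This suggests a question: *Can one show that the test loss falls without working out where the parameters move?*

We show that one comparison suffices. Suppose retraining moves the parameters a distance $r$. A suitably shorter gradient step on the demonstration costs less pre-training loss. By optimality, the retrained parameters must then fit the demonstration at least as well as that step does. The resulting gain exceeds the discrepancy between the demonstration and the test problem, so the test loss falls too. Our contributions are:

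- We prove Theorems 1 and 2 of Liu et al. without influence functions, the implicit function theorem, or a matrix inverse.
- With no further work, we weaken their hypothesis from the condition number of the Hessian to its square root.
- We make precise their premise that the weight is sufficiently small. It appears in their proof but not in their statement, and we give an example in which the statement fails without it.

## 2 Related Work

**In-context Learning.** Dai et al. (2023) interpreted linear attention over demonstrations as a gradient update. Liu et al. (2024) built on this view, and theirs is the closest work to ours. The model, the two theorems, and the gradient estimate in Eq. (5) below are due to them. We rederive that estimate in one line and replace the rest of their argument. We know of no other proof of these theorems. Our comparisons and references to their equations concern the main text of the arXiv version.

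**Perturbation Analysis.** The influence-function formula is classical (Cook and Weisberg 1982; Koh and Liang 2017). Schioppa et al. (2023) derive it from the implicit function theorem without assuming convexity. We draw on three other standard ideas:

- Perturbed minimizers can be controlled by comparing objective values under quadratic growth (Bonnans and Shapiro 2000).
- A minimizer of a positively weighted sum of objectives is Pareto optimal (Boyd and Vandenberghe 2004, Section 4.7).
- Distances transform simply under inversion in a sphere. Our Eq. (8) is a form of this "symmetry lemma" (Axler, Bourdon, and Ramey 2001, Chapter 1).

The ratio $\theta$ in our proof is the relative gradient error familiar from inexact gradient methods (de Klerk, Glineur, and Taylor 2020). The proof does not rely on any result from these works.

## 3 Theoretical Analysis

**Notations.** Vectors carry the Euclidean norm, and matrices carry the Frobenius norm and inner product. Let $x=\mathbf h_{test}\in\mathbb R^d$ represent the test problem and $\mathbf h\in\mathbb R^d$ a demonstration. Let $W_K\in\mathbb R^{d\times d}$ and $W_V\in\mathbb R^{d'\times d}$ be the key and value matrices, with the query matrix absorbed into $W_K$. Linear attention outputs $\hat Wx+v_0z_0^{\mathrm T}x$, where

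$$
\hat W=\frac{W_Vx}{\sqrt d}\,(W_Kx)^{\mathrm T},\qquad z_0=W_K\mathbf h,\qquad v_0=\frac{W_V\mathbf h}{\sqrt d}. \tag{1}
$$

The similarity and stability scores are $\|x-z_0\|$ and $\|v_0\|$. Since $\hat W$ is an outer product, the constant $C_1$ of Liu et al. is

$$
C_1=\Big\|\frac{W_Vx}{\sqrt d}\Big\|\,\|W_Kx\|\,\|x\|=\|\hat W\|\,\|x\|.
$$

**Analogy to Linear Optimization.** We work in the model of Liu et al., which regards $z_0$ as a training sample for the linear map $z\mapsto Wz$. For a loss $L:\mathbb R^{d'}\to\mathbb R$, the pre-training, demonstration, and test losses are

$$
R(W)=\frac1{|\mathcal D_{pre}|}\sum_{z\in\mathcal D_{pre}}L(Wz),\qquad f(W)=L(Wz_0),\qquad \ell(W)=L(Wx). \tag{2}
$$

The model assumes that $\nabla L(\hat Wz_0)=v_0$, that $\hat W$ minimizes $R$, and that $R$ has a positive definite Hessian $H$ at $\hat W$. Let $m$ and $M$ be the least and greatest eigenvalues of $H$, so that $m/M$ is their ratio $\lambda_{dd'}/\lambda_1$. Adding the demonstration with weight $\epsilon>0$ gives

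$$
\hat W_\epsilon\in\operatorname*{argmin}_W\ \big(R(W)+\epsilon f(W)\big), \tag{3}
$$

and the one-shot model corresponds to $\epsilon=1/|\mathcal D_{pre}|$.

The original analysis is local: it takes $\hat W_\epsilon$ to be a differentiable curve through $\hat W$, and $1/|\mathcal D_{pre}|$ to be sufficiently small. We use only the consequence that $\hat W_\epsilon$ is close to $\hat W$.

**Theorem 1.** *Let $\nabla L$ be $\mu$-Lipschitz, and suppose that*

$$
\sqrt{\frac mM}\;\|\nabla\ell(\hat W)\|>\|x-z_0\|\,\big(\|v_0\|+\mu C_1\big). \tag{4}
$$

*Then there is $r_0>0$ such that $\ell(\hat W_\epsilon)<\ell(\hat W)$ for every $\epsilon>0$ with $\|\hat W_\epsilon-\hat W\|\le r_0$. In particular, if $\hat W_\epsilon\to\hat W$ as $\epsilon\to0$, the demonstration strictly lowers the test loss at every sufficiently small weight.*

Liu et al. assume Eq. (4) with $m/M$ in place of $\sqrt{m/M}$. Since $m/M\le\sqrt{m/M}$, their Theorem 1 is a special case.

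*Proof.* Let $g=\nabla\ell(\hat W)=\nabla L(\hat Wx)\,x^{\mathrm T}$ and $G=\nabla f(\hat W)=v_0z_0^{\mathrm T}$. By the Lipschitz assumption,

$$
\|G-g\|=\big\|v_0(z_0-x)^{\mathrm T}+\big(\nabla L(\hat Wz_0)-\nabla L(\hat Wx)\big)x^{\mathrm T}\big\|\le\|x-z_0\|\big(\|v_0\|+\mu C_1\big). \tag{5}
$$

By Eq. (4), $g\neq0$ and we can fix $\rho$ with

$$
\theta:=\frac{\|G-g\|}{\|g\|}<\rho<\sqrt{\frac mM}.
$$

As $\theta<1$, the gradient $\epsilon G$ of $R+\epsilon f$ at $\hat W$ is nonzero. Hence $r:=\|\hat W_\epsilon-\hat W\|>0$. Subtract constants so that $R$, $f$ and $\ell$ vanish at $\hat W$.

Compare $\hat W_\epsilon$ with the gradient step $V=\hat W-\rho r\,G/\|G\|$. For small $r$, this step has the smaller pre-training loss:

$$
R(\hat W_\epsilon)-R(V)\ge\tfrac12\,(m-M\rho^2)\,r^2+o(r^2)>0. \tag{6}
$$

Since $\hat W_\epsilon$ minimizes $R+\epsilon f$, it must have the smaller demonstration loss:

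$$
f(\hat W_\epsilon)<f(V)=-\rho\|G\|\,r+o(r). \tag{7}
$$

To pass to the test loss, put $t=\|G\|^2/\|g\|^2>0$. Expanding the square gives

$$
\|tg-G\|^2=t\big(\|G\|^2-2\langle g,G\rangle+\|g\|^2\big)=\theta^2\|G\|^2. \tag{8}
$$

So the gradient of $t\ell-f$ at $\hat W$ has norm $\theta\|G\|$, and for small $r$,

$$
t\,\ell(\hat W_\epsilon)=f(\hat W_\epsilon)+(t\ell-f)(\hat W_\epsilon)\le-(\rho-\theta)\|G\|\,r+o(r)<0. \tag{9}
$$

Every $o(\cdot)$ term comes from the Taylor remainders at $\hat W$ of the fixed functions $R$, $f$ and $\ell$. Therefore one threshold $r\le r_0$ serves for all $\epsilon$. $\Box$

**Extension to *k*-shot setting.** For demonstrations $\mathbf h_1,\dots,\mathbf h_k$, put $z_i=W_K\mathbf h_i$ and $v_i=W_V\mathbf h_i/\sqrt d$. The model now assumes $\nabla L(\hat Wz_i)=v_i$ for each $i$, and $\hat W_\epsilon$ minimizes $R(W)+\epsilon\sum_{i=1}^kL(Wz_i)$.

**Theorem 2.** *Let $\nabla L$ be $\mu$-Lipschitz. The conclusions of Theorem 1 hold for $k$ demonstrations whenever*

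$$
k\sqrt{\frac mM}\;\|\nabla\ell(\hat W)\|>\sum_{i=1}^k\|x-z_i\|\,\big(\|v_i\|+\mu C_1\big). \tag{10}
$$

*Proof.* Take $f(W)=\frac1k\sum_iL(Wz_i)$ and $G=\nabla f(\hat W)$, so the objective is $R+k\epsilon f$. Averaging Eq. (5) over the demonstrations and using Eq. (10) gives $\|G-g\|<\sqrt{m/M}\,\|g\|$. After Eq. (5), the preceding proof used nothing about $f$ except this bound and differentiability at $\hat W$. It therefore applies with weight $k\epsilon$. $\Box$

As before, this contains Theorem 2 of Liu et al., whose hypothesis has the factor $m/M$.

## 4 Discussion

The proofs are complete. This section compares them with the original argument and examines the premise that they share with it.

**Comparison of Proofs.** Table 1 lists what each argument needs beyond the common estimate (5). The main saving is that we never solve for the displacement $\hat W_\epsilon-\hat W$, even to first order. Only its length enters.

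| | Liu et al. (2024) | This paper |
|---|---|---|
| Imported result | Influence-function formula | None beyond Taylor's theorem |
| Property of $\hat W_\epsilon$ | Differentiable in $\epsilon$ | Close to $\hat W$ |
| Use of the Hessian | Inversion, then two spectral estimates | The growth bound (6) |
| Quantity bounded | Linear approximation of the test loss | The test loss |
| Factor in the hypothesis | $m/M$ | $\sqrt{m/M}$ |

*Table 1: Ingredients of the two proofs.*

**First-order Form.** The inequality that Liu et al. actually derive is $L_1:=\langle g,H^{-1}G\rangle>0$. A reader who takes this as the content of their theorem can obtain it from Eqs. (4) and (5) in one line. With $\|A\|_*^2=\langle A,H^{-1}A\rangle$, polarization gives

$$
2L_1=\|g\|_*^2+\|G\|_*^2-\|G-g\|_*^2\ge\frac{\|g\|^2}{M}-\frac{\|G-g\|^2}{m}>0.
$$

The same line covers $k$ demonstrations, with $G$ their average gradient.

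**Analysis of Locality.** The convergence $\hat W_\epsilon\to\hat W$, which the original proof presupposes, is automatic when $L$ is convex. On any sufficiently small sphere around $\hat W$, the function $R-R(\hat W)$ has a positive minimum and $f$ is bounded. For small $\epsilon$, the objective $R+\epsilon f$ is thus larger everywhere on the sphere than at its center. Convexity then places every minimizer inside.

For nonconvex $L$, influence functions describe a local minimizer near $\hat W$ (Schioppa et al. 2023). Our proof covers this reading as well, because $V$ is closer to $\hat W$ than $\hat W_\epsilon$ is. Indeed, any minimizer of $R+\epsilon f$ over a closed ball centered at $\hat W$, with radius in $(0,r_0]$, lowers the test loss for *every* $\epsilon>0$.

**Case Study.** For unconstrained minimizers, the small-weight premise cannot be omitted, even with a quadratic loss. Take $d=d'=1$ and

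$$
W_V=\tfrac14,\qquad W_K=\tfrac1{16},\qquad x=8,\qquad \mathbf h=16,\qquad L(y)=\tfrac12(y+3)^2.
$$

Then $\hat W=1$, $z_0=1$, $v_0=4=L'(\hat Wz_0)$, $\mu=1$ and $C_1=8$. For any $n\ge2$, choose pre-training samples $p_1,\dots,p_n$ with $\sum_jp_j=-\frac19$ and $\sum_jp_j^2=\frac13$. Such samples exist, since the hyperplane lies at distance $1/(9\sqrt n)<1/\sqrt3$ from the origin and so meets the sphere.

Now $R'(W)=(W-1)/(3n)$, so $\hat W$ minimizes $R$ and $m=M>0$. Both Eq. (4) and the original hypothesis read $88>84$. At $\epsilon=1/n$, however, the minimizer solves $(W-1)/3+(W+3)=0$. Thus $\hat W_{1/n}=-2$, and

$$
\ell(\hat W_{1/n})=\tfrac{169}{2}>\tfrac{121}{2}=\ell(\hat W).
$$

The update has the right direction but overshoots. So in any proof of the theorem, "sufficiently small" must be understood relative to the losses, as it is in Theorem 1. A large $|\mathcal D_{pre}|$ alone does not suffice.

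## 5 Conclusion and Future Work

We proved the one-shot and few-shot theorems of Liu et al. by comparing the retrained parameters with one gradient step. The argument removes the influence-function machinery and holds under a weaker hypothesis. Like the original theorems, it concerns the linear optimization model of attention. Whether a similar comparison applies directly to softmax attention is left for future work.
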